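# Optimal treewidth bases for the maximal independent set and dominating set polytopes

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines the base of the exponential in the worst-case size of linear extended formulations for maximal independent sets and for dominating sets. For an $n$-vertex graph of pathwidth $\mathbf{pw}$ and treewidth $\mathbf{tw}$, both polytopes have formulations of size $O(3^{\mathbf{pw}}n)$ and $O(4^{\mathbf{tw}}n)$. We show that neither base can be lowered, even if the factor $n$ is replaced by an arbitrary polynomial. In particular, there are bounded-degree graphs with $O(k^2)$ vertices and treewidth at most $k+O(1)$ that require $4^{k-o(k)}$ inequalities. Thus linear programs cannot match the base 3 that algorithms achieve by fast subset convolution. For $p$-dominating sets, with $p$ fixed, the optimal bases are $p+2$ for pathwidth and $\binom{p+2}{2}+1$ for treewidth. The lower bounds are unconditional.

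**Keywords:** maximal independent set; dominating set; extended formulation; treewidth; pathwidth; subset convolution

## 1 Introduction

A dynamic program that only adds and compares weights can be rewritten as a linear program. The fastest algorithms on tree decompositions are not always of this kind, because they use cancellation to combine the tables that meet at a join node. It is therefore unclear whether the best extended formulations can keep pace with the best algorithms.

Buchanan and Butenko [3] give two extended formulations for independent set. The first is the down-closure of the convex hull of the *maximal* independent sets, and they note its analogue for dominating sets. The second has size $O(2^{\mathbf{tw}}n)$ and comes from a dynamic program in which join nodes become hyperarcs. These hyperarcs cost nothing extra, so the base is 2 for tree decompositions and path decompositions alike.

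We ask what happens when the second approach is applied to the objects of the first. *How large must a formulation for maximal independent sets, or for dominating sets, be in terms of treewidth? Are the hyperarcs still free?*

There are two plausible answers. A vertex in a bag has three states: chosen, dominated from below, or waiting to be dominated. Accordingly, both problems can be solved in time $3^{w}\mathrm{poly}(n)$ given a tree decomposition of width $w$ [22]. At a join node, however, a vertex has four roles: it is chosen, or it is dominated from one of three directions.

We show that the answer for linear programs is four. Section 2 gives formulations of size $O(3^{\mathbf{pw}}n)$ and $O(4^{\mathbf{tw}}n)$. Sections 3 and 4 show that both bases are optimal. One branching of the tree decomposition suffices to force size $4^{k-o(k)}$ on bounded-degree graphs with $O(k^2)$ vertices and treewidth at most $k+O(1)$. The lower bound holds even if the formulation has to be exact only for positive integer weights of polynomial size.

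The gap can be nearly quadratic. A set is *$p$-dominating* if every vertex outside it has at least $p$ neighbors in it. For each fixed $p\ge 1$, we show that the optimal bases for pathwidth and treewidth are, respectively,

$$q_2=p+2\qquad\text{and}\qquad q_3=\binom{p+2}{2}+1 .$$

Algorithms achieve the base $q_2$ for both parameters [22].

### 1.1 Preliminaries and related work

For a graph $G=(V,E)$, let $N(v)$ be the open neighborhood of $v$, and let $x^S$ be the characteristic vector of $S\subseteq V$. We study

$$\begin{aligned}
P_{\max}(G)&=\operatorname{conv}\{x^S \mid S \text{ is a maximal independent set}\},\\
D_p(G)&=\operatorname{conv}\{x^S \mid S \text{ is a } p\text{-dominating set}\}.
\end{aligned}$$

The maximal independent sets are the independent dominating sets, so $P_{\max}(G)\subseteq D_1(G)$. The extension complexity $\operatorname{xc}(P)$ is the least number of inequalities in a linear extended formulation for $P$. Throughout, $p$ is fixed and asymptotic notation may depend on it.

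The bound $O(2^{\mathbf{tw}}n)$ for independent set was obtained earlier by Laurent [15]. Kolman et al. [13] give formulations of size $f(\mathbf{tw})\,n$ for every property expressible in monadic second-order logic. The $4^w$ dynamic program for domination is due to Alber and Niedermeier [2]. Our upper bounds are a routine combination of that approach with the framework of Martin et al. [17], and the contribution of this paper is the matching lower bounds.

De Oliveira Oliveira and Van den Broeck [5] state a bound of $O(\alpha n)$ for solution-preserving dynamic programs with tables of size $\alpha$. Our results show that $\alpha$ in such a bound cannot be just the number of states per bag. The transitions at join nodes must be counted too.

Lower bounds that are exponential in treewidth were proved by Aboulker et al. [1] and Faenza et al. [6]. Pelleriti and Pokutta [19] recently obtained $2^{\Omega(n)}$ for independent set polytopes. These results do not determine an optimal base. Lokshtanov et al. [16] showed that the base 3 is optimal for dominating set algorithms under the Strong Exponential Time Hypothesis. Kluk and Nederlof [12] showed that the base 2 is optimal for tropical circuits for independent set. Each arm of our graphs follows the layout of these last two papers, but a single arm has small pathwidth and cannot reveal the cost of a join. We know of no earlier natural polytope for which the optimal pathwidth and treewidth bases were proved to differ.

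Our main tool is a lower bound of $q^{k-o(k)}$ on the nonnegative rank of the matrix $\langle t,z\rangle^2$, where each of the $k$ coordinates of $z$ takes $q$ values. Squares of affine forms were used as slacks by Fiorini et al. [8], by Kaibel and Weltge [10], who obtained $1.5^k$ for binary $z$, and by Fawzi [7]. Kwan et al. [14] obtained $2^{k-o(k)}$ using polynomials of degree about $\sqrt{k}$. We need both a larger alphabet and degree two, since our way of dividing a function among the three sides of a join is a quadratic identity.

The proof borrows several ideas. It uses a signed test function, as in the hyperplane separation method [21], and Natarajan's version of the Sauer–Shelah lemma [18, 9]. It also selects vectors that are far from each other's span, as in work on the gap-Hamming problem [4]. Choosing one column by a union bound after the factorization is fixed appears in [20].

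## 2 Formulation based on counting neighbors

We first recall how a dynamic program becomes a linear program.

**Definition 1.** A *recursion* is a finite acyclic directed hypergraph with a distinguished node $\omega$. Each arc $a$ has one head, at most two tails (counted with multiplicity), and a vector $\xi_a\in\mathbb R^V$. A node $\nu$ *generates* the set

$$X(\nu)=\bigcup_{a\text{ with head }\nu}\Big(\xi_a+\sum_{\nu'\text{ a tail of }a}X(\nu')\Big),$$

where the sums are Minkowski sums.

We assume that $X(\omega)\neq\emptyset$, and we delete all nodes that generate nothing, together with their arcs.

**Extended Formulation 1:**

$$\sum_{a\in\delta^{in}(\nu)}y_a-\sum_{a\in\delta^{out}(\nu)}y_a=\begin{cases}1&\text{if }\nu=\omega\\0&\text{otherwise,}\end{cases}\tag{1}$$

$$x=\sum_a y_a\xi_a,\qquad y\ge 0.\tag{2}$$

**Lemma 1** (cf. Martin et al. [17]). *The projection of (1)–(2) onto $x$ is $\operatorname{conv}X(\omega)$.*

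*Proof.* For $x\in X(\omega)$, let $y_a$ count the uses of $a$ in a derivation of $x$. Then $(x,y)$ is feasible. Conversely, fix $c\in\mathbb R^V$ and let $f(\nu)=\max\{\langle c,x\rangle\mid x\in X(\nu)\}$. For each arc $a$, the value $\langle c,\xi_a\rangle$ is at most $f$ of its head minus the sum of $f$ over its tails. Multiplying by $y_a$ and summing gives $\langle c,x\rangle\le f(\omega)$ for every feasible $(x,y)$. $\square$

Take a nice tree decomposition of $G$ with width $w$, with $O(n)$ bags $B_j$, and with an empty root bag [11]. Leaf bags may have any size up to $w+1$. A path decomposition yields such a decomposition without join nodes. Let $F_j$ be the set of vertices that occur below $j$ but not in $B_j$.

Put $\Sigma=\{*,0,1,\dots,p\}$. The recursion has a node $(j,\ell)$ for every labeling $\ell:B_j\to\Sigma$. The set $\ell^*$ of starred vertices represents the chosen vertices of the bag. A number represents a count of chosen neighbors in $F_j$. The node $\omega$ is the one belonging to the root. The arcs are as follows, and their vectors are zero unless stated otherwise.

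- **Leaf node.** For each $\ell:B_j\to\{*,0\}$, add an arc with head $(j,\ell)$ and no tail.
- **Introduce node**, $B_j=B_c+v$. From each $(c,\ell)$, add arcs to the two extensions of $\ell$ that label $v$ by $*$ or by $0$.
- **Forget node**, $B_j=B_c-v$. If $\ell(v)=*$, add an arc with vector $x^{\{v\}}$ from $(c,\ell)$ to $(j,\ell')$. Here $\ell'$ omits $v$ and replaces $\ell(u)$ by $\min\{p,\ell(u)+1\}$ for each unstarred neighbor $u$ of $v$. If $\ell(v)\ne *$ and $\ell(v)+|N(v)\cap\ell^*|\ge p$, add an arc from $(c,\ell)$ to $(j,\ell|_{B_j})$.
- **Join node**, $B_j=B_{c_1}=B_{c_2}$. Whenever $\ell_1^*=\ell_2^*$ and $\ell_1+\ell_2\le p$ on the unstarred vertices, add a hyperarc from $(c_1,\ell_1)$ and $(c_2,\ell_2)$ to $(j,\ell_1+\ell_2)$, where $*+*=*$. Also add an arc from $(c_2,\ell)$ to $(c_2,\ell')$ whenever $\ell'$ arises by decreasing one positive label of $\ell$ by one.

For maximal independent sets, take $p=1$ and keep only the nodes for which $\ell^*$ is independent.

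**Lemma 2.** *The node $\omega$ generates exactly the characteristic vectors of the $p$-dominating sets, or of the maximal independent sets in the second variant.*

*Proof.* Say that $S\subseteq F_j$ *fits* $(j,\ell)$ if

1. every vertex of $F_j\setminus S$ has at least $p$ neighbors in $S\cup\ell^*$, and, in the second variant, $S\cup\ell^*$ is independent;
2. $\ell(u)\le\min\{p,|N(u)\cap S|\}$ for every unstarred $u\in B_j$.

An introduced vertex has no neighbor in $F_j$. At a join node, $F_{c_1}$ and $F_{c_2}$ are disjoint and have no edges between them. It follows that every arc takes fitting sets to a fitting set, so only fitting sets are generated.

Conversely, we show by induction on $j$ that $S$ is generated at $(j,\ell)$ if it fits with equality in condition 2. For leaf, introduce and forget nodes this is immediate from the rules. At a join node, $S\cap F_{c_1}$ and $S\cap F_{c_2}$ fit some $\ell_1$ and $\ell_2$ with equality. These have the same stars as $\ell$, and $\ell=\min\{p,\ell_1+\ell_2\}$ on the unstarred vertices. Decrease $\ell_2$ to $\ell-\ell_1$ and use the hyperarc.

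At the root, condition 2 is void and condition 1 defines the required sets. $\square$

**Theorem 1.** *For every $n$-vertex graph $G$, $\operatorname{xc}(D_p(G))$ is both $O(q_2^{\mathbf{pw}}n)$ and $O(q_3^{\mathbf{tw}}n)$. Likewise, $\operatorname{xc}(P_{\max}(G))$ is both $O(3^{\mathbf{pw}}n)$ and $O(4^{\mathbf{tw}}n)$.*

*Proof.* A join node contributes at most $q_3^{w+1}+(w+1)q_2^{w+1}$ arcs, which is $O(q_3^w)$ since $q_3>q_2$. Every other node contributes $O(q_2^w)$ arcs. Apply Lemmata 1 and 2. $\square$

## 3 Lower bound based on squares of linear forms

Fix a set $Z$ of $q\ge2$ positive integers. We will show that $q^{k-o(k)}$ nonnegative functions on $Z^k$ are needed to generate all the squares $z\mapsto\langle t,z\rangle^2$.

The plan is to cut the generating functions into large cubes and small remainders. For a random $t$, a suitable test function of $\langle t,z\rangle$ has nonnegative average on all the cubes at once. The same test has negative correlation with $\langle t,z\rangle^2$. The remainders must therefore cover a constant fraction of $Z^k$.

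**Definition 2.** A set $C\subseteq Z^k$ is a *$d$-cube* if there are a set $I$ of $d$ coordinates and two-element sets $Z_i\subseteq Z$, $i\in I$, such that restriction to $I$ is a bijection from $C$ onto $\prod_{i\in I}Z_i$.

The coordinates outside $I$ may depend arbitrarily on those in $I$.

**Lemma 3.** *Every nonnegative function on $Z^k$ is a nonnegative combination of at most $q^k$ indicators of $d$-cubes, plus a nonnegative function whose support has size at most*

$$R(k,d)=\sum_{i<d}\binom ki\binom q2^i .$$

*Proof.* A set $A\subseteq Z^k$ that contains no $d$-cube has at most $R(k,d)$ elements [18, 9]. We recall the induction, whose cases $d=0$ and $k=0$ are trivial. Let $A'$ be the projection of $A$ onto the first $k-1$ coordinates. For $a<b$ in $Z$, let $A_{ab}$ consist of the points of $A'$ that extend to $A$ by both $a$ and $b$. Then $A'$ contains no $d$-cube and $A_{ab}$ contains no $(d-1)$-cube. Hence

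$$|A|\le|A'|+\sum_{a<b}|A_{ab}|\le R(k-1,d)+\binom q2R(k-1,d-1)=R(k,d).$$

While the support of the given function contains a $d$-cube, subtract the largest multiple of its indicator that preserves nonnegativity. Each step shrinks the support, so there are at most $q^k$ steps. $\square$

Let $\varphi$ be the standard normal density. For $0<\delta\le 1/15$, define the test function $\psi$ by

$$\psi(x)=\psi_1(x/\delta),\qquad \psi_1(u)=\varphi(u)-\varphi''(u)+\varphi''''(u)=(u^4-7u^2+5)\varphi(u).$$

**Lemma 4.** *Let $g$ be a standard normal variable.*

*(a) If $\tau\ge3\delta$, then $\mathbb E\,\psi(x+\tau g)\ge0$ for every $x\in\mathbb R$.*

*(b) If $v\ge1$, then $\mathbb E[\psi(vg)(vg)^2]\le-\delta^3/(6v)$.*

*Proof.* For (a), rescale so that $\psi=\psi_1$ and $\tau\ge3$. Let $\varphi_s$ be the centered normal density of variance $s^2=1+\tau^2\ge10$, and put $y=x^2/s^4$. The expectation equals

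$$\varphi_s(x)-\varphi_s''(x)+\varphi_s''''(x)=\varphi_s(x)\Big(y^2-\big(1+\tfrac6{s^2}\big)y+1+\tfrac1{s^2}+\tfrac3{s^4}\Big)\ge\varphi_s(x)(y-1)^2 .$$

For (b), the expectation equals

$$\frac{\delta^3}{v\sqrt{2\pi}}\int\psi_1(u)\,u^2e^{-\delta^2u^2/(2v^2)}\,du .$$

Without the exponential factor, the integral is $15-21+5=-1$. That factor changes it by at most

$$\frac{\delta^2}{2}\int|\psi_1(u)|u^4\,du\le\frac{\delta^2}{2}(105+105+15)\le\frac12 .$$

Since $2\sqrt{2\pi}<6$, the claim follows. $\square$

The next lemma says that the vectors on which a cube fails the test lie near a subspace of bounded dimension.

**Lemma 5.** *Let $\eta,B>0$. There are an integer $M$ and a number $\zeta>0$, depending only on $\delta,\eta,B$, with the following property. Let $d\geq1$, let $f:\{-1,1\}^d\to\mathbb R$ be arbitrary, and let $s$ be uniform on $\{-1,1\}^d$. Let $\Gamma$ be the set of $u\in\mathbb R^d$ such that $\|u\|_2\le B$, $\|u\|_\infty\le\zeta$, and*

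$$\mathbb E\,\psi\big(\langle u,s\rangle+f(s)+c\big)<-\eta\quad\text{for some }c\in\mathbb R .$$

*Then $\Gamma$ lies within Euclidean distance $3\delta$ of a linear subspace of dimension less than $M$.*

*Proof.* Write $\psi(x)=\int\hat\psi(\theta)e^{i\theta x}\,d\theta$, where $A=\int|\hat\psi|$ is finite. Choose an integer $M\ge(2A/\eta)^2$. Define the bounded Lipschitz function

$$H(x_1,\dots,x_M)=\inf_{y\in\mathbb R}\ \frac1M\sum_{j=1}^M\psi(x_j+y).$$

Suppose the conclusion fails. Then we can choose $u_1,\dots,u_M\in\Gamma$, each at distance more than $3\delta$ from the span of its predecessors. Let $c_j$ be a constant witnessing $u_j\in\Gamma$, and put $X_j(s)=\langle u_j,s\rangle+c_j$. Taking $y=f(s)$ in the infimum gives

$$\mathbb E\,H(X(s))<-\eta.\tag{3}$$

Now replace $s$ by a standard normal vector $g\in\mathbb R^d$. Given $X_1(g),\dots,X_{j-1}(g)$, the variable $X_j(g)$ is normal with standard deviation greater than $3\delta$. Let $\mathbb E_{j-1}$ denote expectation under this conditional law. By Lemma 4(a), $\mathbb E_{j-1}\psi(X_j(g)+y)\ge0$ for all $y$. Put

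$$Y_j(\theta)=e^{i\theta X_j(g)}-\mathbb E_{j-1}e^{i\theta X_j(g)} .$$

Subtracting the nonnegative conditional expectations shows that, for every $y$,

$$\frac1M\sum_j\psi(X_j(g)+y)\ \ge\ \int\hat\psi(\theta)e^{i\theta y}\,\frac1M\sum_jY_j(\theta)\,d\theta\ \ge\ -\int|\hat\psi(\theta)|\,\Big|\frac1M\sum_jY_j(\theta)\Big|\,d\theta .$$

The right side does not depend on $y$. For fixed $\theta$, the $Y_j(\theta)$ are martingale differences with $\mathbb E|Y_j(\theta)|^2\le1$. Therefore

$$\mathbb E\,H(X(g))\ge-A/\sqrt M\ge-\eta/2.\tag{4}$$

We compare (3) and (4) by Lindeberg's replacement argument. Mollify $H$ to obtain $\tilde H$ with $|H-\tilde H|\le\eta/8$ and with third derivatives bounded in terms of $\delta,\eta,M$. Replace $s_1,\dots,s_d$ by $g_1,\dots,g_d$ one at a time. Their first two moments agree, so by Taylor's theorem the $l$-th replacement changes $\mathbb E\tilde H(X)$ by at most $K\max_j|u_{jl}|^3$, where $K=K(\delta,\eta,M)$. The total change is at most $KM\zeta B^2$. Choose $\zeta$ so that this is at most $\eta/4$. The left sides of (3) and (4) then differ by at most $\eta/2$, a contradiction. $\square$

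**Theorem 2.** *Fix a set $Z$ of $q\ge2$ positive integers and $\epsilon>0$, and let $k$ be sufficiently large. Let $\beta_1,\dots,\beta_r$ be nonnegative functions on $Z^k$. Suppose that $z\mapsto\langle t,z\rangle^2$ is a nonnegative combination of them for every $t\in\mathbb Z^k$ with $\|t\|_\infty\le k^2$. Then $r\ge q^{(1-\epsilon)k}$.*

*Proof.* We may assume $r\le q^k$. Let $B=\max Z$. Choose $\gamma\in(0,1)$ and then $\delta\in(0,1/15]$ such that

$$(eq^2/\gamma)^\gamma\le q^{\epsilon/2}\qquad\text{and}\qquad 14\delta/\sqrt\gamma\le q^{-3/\gamma}.$$

Put

$$\kappa=\frac{\delta^3}{6B},\qquad \eta=\frac{\kappa}{4B^2},\qquad \Lambda=\sup_x x^2|\psi(x)|,$$

and take $M,\zeta$ from Lemma 5. None of these constants depends on $k$.

Let $d=\lceil\gamma k\rceil$, so that $R(k,d)\le(eq^2k/d)^d=O(q^{\epsilon k/2})$. Apply Lemma 3 to each $\beta_i$. We obtain a family $\mathcal C$ of at most $q^{2k}$ $d$-cubes and a set $U\subseteq Z^k$ with $|U|\le rR(k,d)$, such that every nonnegative combination of the $\beta_i$ has the form

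$$\sum_{C\in\mathcal C}\lambda_C\mathbf 1_C+\rho,\qquad\lambda_C\ge0,\quad\rho\ge0,\quad\operatorname{supp}\rho\subseteq U.\tag{5}$$

*A random vector passes the test on every cube.* Let $t$ have independent $N(0,1/k)$ coordinates. The event $\mathcal E$ that $\|t\|_2\le2$ and $\|t\|_\infty\le k^{-1/3}$ has probability $1-o(1)$.

Fix $C\in\mathcal C$, with coordinate set $I$. Its points can be written as $z(s)$, $s\in\{-1,1\}^I$, where $z_i(s)=\mu_i+h_is_i$ for $i\in I$ and $1/2\le h_i\le B/2$. Then

$$\langle t,z(s)\rangle=\langle u,s\rangle+f(s)+c,$$

where $u=(h_it_i)_{i\in I}$, $f(s)=\sum_{i\notin I}t_iz_i(s)$, and $c=\sum_{i\in I}\mu_it_i$.

Condition on the coordinates of $t$ outside $I$. This fixes $f$, and hence the set $\Gamma$ of Lemma 5. If $\mathcal E$ holds and the average of $\psi(\langle t,z\rangle)$ over $C$ is less than $-\eta$, then $u\in\Gamma$, provided $k$ is large.

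A ball of radius $B$ in dimension less than $M$ has a $\delta$-net of size at most $(1+2B/\delta)^M$. Thus $\Gamma$ is covered by $O(1)$ balls of radius $4\delta$. Each has volume at most $(2\pi e/d)^{d/2}(4\delta)^d$, and the density of $u$ is at most $(4k/(2\pi))^{d/2}$. Hence

$$\Pr[u\in\Gamma]\le O(1)\big(8\delta\sqrt{ek/d}\big)^d\le O(1)\big(14\delta/\sqrt\gamma\big)^d=O(q^{-3k}).$$

Let $\mathcal G$ be the event that $\mathcal E$ holds and that $\psi(\langle t,z\rangle)$ has average at least $-\eta$ on every $C\in\mathcal C$. By a union bound, $\Pr[\mathcal G]=1-o(1)$.

*Some such vector has negative correlation with its square.* Put $\Psi(x)=(\psi(x)+2\eta)x^2$. For fixed $z$, the variable $\langle t,z\rangle$ is centered normal with standard deviation in $[1,B]$. Lemma 4(b) gives

$$\mathbb E\,\Psi(\langle t,z\rangle)\le-\kappa+2\eta B^2=-\kappa/2 .$$

Round each coordinate of $t$ toward zero to a multiple of $k^{-2}$. Call the result $\tilde t$, and write $L(z)=\langle\tilde t,z\rangle$. Then $|L(z)-\langle t,z\rangle|\le B/k$. Since $|\Psi'(x)|=O(1+|x|)$, we have $\mathbb E\,\Psi(L(z))\le-\kappa/2+o(1)$ uniformly in $z$. Moreover, $\Psi\ge-\Lambda$ and $\Pr[\mathcal G]=1-o(1)$. So some outcome in $\mathcal G$ satisfies

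$$\sum_{z\in Z^k}\Psi(L(z))\le-\frac\kappa4\,q^k.\tag{6}$$

Fix this outcome. As $\psi$ is Lipschitz and $k$ is large,

$$\sum_{z\in C}\big(\psi(L(z))+2\eta\big)\ge0\qquad\text{for every }C\in\mathcal C.\tag{7}$$

*The set $U$ is large.* The vector $k^2\tilde t$ is integral, with entries at most $k^2$ in absolute value. Hence $L^2$ has the form (5), and necessarily $\rho\le L^2$. By (7),

$$\sum_{z\in Z^k}\Psi(L(z))\ \ge\ \sum_{z\in U}\big(\psi(L(z))+2\eta\big)\rho(z)\ \ge\ -\Lambda|U|.$$

Together with (6), this gives $rR(k,d)\ge\kappa q^k/(4\Lambda)$. Thus $r=\Omega(q^{(1-\epsilon/2)k})$, which proves the theorem. $\square$

## 4 Hard graphs based on a single join

We now construct graphs $G_m=G_m(k)$, for $m\in\{2,3\}$ and $k\ge2$, in which $m$ arms meet in $k$ vertices. Call a tuple of symbols from $\Sigma$ *balanced* if its entries are all stars, or are all numbers and sum to $p$. There are exactly $q_m$ balanced $m$-tuples. For $\sigma\in\Sigma$, let $\bar\sigma$ be the unique symbol for which $(\sigma,\bar\sigma)$ is balanced.

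- **Arms and wires.** Each arm has one *block* for every pair $i<j$ in $\{1,\dots,k\}$, arranged in lexicographic order. Within an arm, the blocks whose pair contains $i$ form *wire* $i$.
- **Hubs.** There are $k$ vertices called *central hubs*. The $i$-th is attached to the first block of wire $i$ in every arm. For any two consecutive blocks on a wire, a new hub vertex is attached to both. Thus a block has, on each of its two wires, an entering hub and, unless it is last on that wire, a leaving hub.
- **Groups.** The block for $i<j$ contains a complete multipartite graph. Its parts, called *groups*, are indexed by the pairs $(\sigma,\tau)\in\Sigma^2$, and each consists of $p$ ordered vertices. On wire $i$, group $(\sigma,\tau)$ *shows* $\sigma$ to the entering hub and $\bar\sigma$ to the leaving hub. On wire $j$, it shows $\tau$ and $\bar\tau$ in the same way. If a group shows a number $h$ to a hub, its first $h$ vertices are adjacent to that hub.
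- **Guards.** A *guard* on a set $A$ is a new vertex adjacent to all of $A$ and to $p-1$ new leaves. In each block, put a guard on every set consisting of one vertex from each group. For each hub $v$ attached to the block, also put a guard on the set consisting of $v$ and the first vertices of the groups that show a number to $v$. These guards and leaves belong to the block.

There are no other vertices or edges.

**Lemma 6.** *The graph $G_m$ has $O(k^2)$ vertices and maximum degree $O(1)$. Moreover, $\mathbf{pw}(G_2)\le k+O(1)$ and $\mathbf{tw}(G_3)\le k+O(1)$.*

*Proof.* A block has constant size, and its only outside neighbors are its at most four hubs. A hub is attached to at most three blocks. This proves the first sentence.

Number the blocks of an arm in order. Form a path of bags in which bag $l$ contains block $l$. Put each noncentral hub in all bags from its first block through its second. Put each central hub in all bags from the first bag through the bag of its block. Each wire contributes at most one hub to bag $l$, except that the two wires through block $l$ may contribute two. Finally, connect the first bag of every arm to one bag consisting of the central hubs. This is a tree decomposition of width at most $k+O(1)$, and it is a path when $m=2$. $\square$

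Define the affine function

$$\Phi(x)=\sum_{v\text{ a guard}}x_v+\sum_{v\text{ a guard or hub}}\Big(px_v+\sum_{u\in N(v)}x_u-p\Big).$$

At a $p$-dominating set, every summand is a nonnegative integer. Call a $p$-dominating set $S$ *tight* if $\Phi(x^S)=0$.

**Lemma 7.** *The tight sets correspond bijectively to the choices of a balanced tuple $(\sigma_i^1,\dots,\sigma_i^m)$ for each $i\in\{1,\dots,k\}$. In the block for $i<j$ of arm $\alpha$, the tight set contains the group $(\sigma_i^\alpha,\sigma_j^\alpha)$ and avoids all other groups. If $p=1$, every tight set is a maximal independent set.*

*Proof.* Let $S$ be tight. The leaves at guards exist only if $p\ge2$, in which case they must belong to $S$. Each guard lies outside $S$ and has exactly $p$ neighbors in $S$. So every guarded set contains exactly one vertex of $S$.

Compare two guarded sets of the first kind that differ in one vertex. This shows that every group is contained in $S$ or disjoint from $S$. Hence each block has exactly one chosen group.

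By the guards of the second kind, a hub belongs to $S$ if and only if the chosen group of an attached block shows it a star, and this holds for each attached block. If the hub is not in $S$, the numbers shown to it sum to its number of neighbors in $S$, which is $p$ by tightness. Thus every hub is shown a balanced tuple.

Say that a block *carries* on a wire the symbol that its chosen group shows to the entering hub. A noncentral hub is shown $(\bar\sigma,\sigma')$, where $\sigma$ and $\sigma'$ are carried by its two blocks. This pair is balanced exactly when $\sigma=\sigma'$. So wire $i$ of arm $\alpha$ carries a single symbol $\sigma_i^\alpha$, and the central hub makes $(\sigma_i^1,\dots,\sigma_i^m)$ balanced. These symbols determine $S$.

Conversely, given balanced tuples, choose the indicated groups, the hubs to which they show stars, and the leaves at all guards. Every summand of $\Phi$ vanishes, so each guard and each unchosen hub has $p$ chosen neighbors. Every unchosen group vertex is adjacent to the $p$ vertices of the chosen group in its block. The set is therefore tight.

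If $p=1$, the guards have no leaves and each block contains one chosen vertex. Different blocks are nonadjacent, and a chosen hub has no chosen neighbor. So the set is independent and dominating. $\square$

When $m=3$, no single arm knows the whole balanced tuple at a central hub. Nevertheless, the three arms together can evaluate all quadratic forms in a suitable encoding of the tuples.

**Lemma 8.** *There are a set $Z$ of $q_m$ positive integers, independent of $k$, a bijection $S\mapsto z(S)$ from the tight sets to $Z^k$, and a linear map $\pi$ such that*

$$\pi(x^S)=z(S)z(S)^{\mathsf T}\qquad\text{for every tight set }S.$$

*Each entry of $\pi(x)$ involves $O(1)$ variables, with integer coefficients of size $O(1)$.*

*Proof.* Fix an arm $\alpha$ and a function $f:\Sigma\to\mathbb Z$. Let $v(\sigma,\tau)$ be the first vertex of group $(\sigma,\tau)$ in that arm's block for $i<j$. By Lemma 7,

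$$f(\sigma_i^\alpha)f(\sigma_j^\alpha)=\sum_{\sigma,\tau}f(\sigma)f(\tau)\,x^S_{v(\sigma,\tau)} .$$

The squares $f(\sigma_i^\alpha)^2$ are obtained in the same way from any block on wire $i$. So the outer product of the vector $(f(\sigma_i^\alpha))_i$ with itself is a linear function of $x^S$ of the required kind.

Put $h=p+2$. Let $a_i=\sigma_i^1+1$ if $\sigma_i^1$ is a number, and let $a_i=h$ if it is a star. For $m=2$, take $z=a$ and $Z=\{1,\dots,h\}$.

For $m=3$, also define

$$(b_i,c_i)=\begin{cases}(\sigma_i^2,\ p+1-\sigma_i^3)&\text{if the tuple consists of numbers}\\(0,\ h)&\text{if it consists of stars.}\end{cases}$$

The vectors $a,b,c$ are read from arms 1, 2, 3, respectively, and balance gives $a+b=c$. Take $z=a+hb$. Since $1\le a_i\le h$, the number $z_i$ determines $(a_i,b_i)$, and hence the balanced tuple. So $z_i$ ranges over a set $Z$ of $q_3$ positive integers. Using $ab^{\mathsf T}+ba^{\mathsf T}=cc^{\mathsf T}-aa^{\mathsf T}-bb^{\mathsf T}$, we obtain

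$$zz^{\mathsf T}=(1-h)\,aa^{\mathsf T}+(h^2-h)\,bb^{\mathsf T}+h\,cc^{\mathsf T}.\tag{8}$$

Each term on the right is supplied by one arm. $\square$

**Theorem 3.** *Fix $p\ge1$ and $m\in\{2,3\}$. Let $P=D_p(G_m(k))$, or let $p=1$ and $P=P_{\max}(G_m(k))$. There is a constant $K=K(p)$ with the following property. If $Q\supseteq P$ is a polyhedron and*

$$\min_{x\in Q}\langle w,x\rangle=\min_{x\in P}\langle w,x\rangle\qquad\text{for all }w\in\{1,\dots,Kk^6\}^V,$$

*then $\operatorname{xc}(Q)\ge q_m^{\,k-o(k)}$. In particular, $\operatorname{xc}(P)=q_m^{\,k-o(k)}$.*

*Proof.* Let $t\in\mathbb Z^k$ with $\|t\|_\infty\le k^2$. The linear function $t^{\mathsf T}\pi(x)t$ has integer coefficients whose absolute values have sum $O(k^6)$. Let $T$ be this sum plus one, and put

$$W_t(x)=t^{\mathsf T}\pi(x)t+T\,\Phi(x).$$

Every vertex is a hub, a guard, or a neighbor of a guard. So every variable has a positive integer coefficient of size $O(1)$ in $\Phi$. Hence the coefficients of the variables in $W_t$ lie in $\{1,\dots,Kk^6\}$ for a suitable $K$.

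At a tight set $S$ we have $W_t(x^S)=\langle t,z(S)\rangle^2$. At any other $p$-dominating set we have $\Phi\ge1$, and so $W_t\ge1$. Thus $W_t\ge0$ on $P$ and, by hypothesis, on $Q$.

We now use the factorization argument of Yannakakis [23]. Take an extended formulation for $Q$ with $r$ inequalities, and fix a lift of each tight set. Let $\beta_i(z)$ be the slack of inequality $i$ at the lift corresponding to $z\in Z^k$, and let $\beta_{r+1}\equiv1$. By Farkas' lemma, each function $z\mapsto\langle t,z\rangle^2$ above is a nonnegative combination of $\beta_1,\dots,\beta_{r+1}$. Theorem 2 gives $r+1\ge q_m^{\,k-o(k)}$. The matching upper bound for $P$ follows from Theorem 1 and Lemma 6. $\square$

**Corollary 1.** *Fix $p\geq1$. The smallest $c$ for which $\operatorname{xc}(D_p(G))\le c^{\mathbf{tw}}\mathrm{poly}(n)$ holds for all graphs is $\binom{p+2}2+1$. With pathwidth in place of treewidth, it is $p+2$. For $P_{\max}(G)$, the two values are 4 and 3.*

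*Proof.* Combine Theorem 1, Lemma 6 and Theorem 3. $\square$

The same bound holds for pure dynamic programs, whether or not they follow a tree decomposition.

**Corollary 2.** *Consider a $(\min,+)$ circuit with fan-in two whose inputs are the vertex weights and the constant 0. If it computes the minimum weight of a $p$-dominating set of $G_3(k)$ for all nonnegative weights, then it has at least $q_3^{\,k-o(k)}$ gates.*

*Proof.* View the circuit as a recursion, with two arcs for each min gate, one hyperarc for each sum gate, and one arc without tails for each input. Correctness for all nonnegative weights implies

$$\operatorname{conv}X(\omega)+\mathbb R^V_{\ge0}=D_p(G_3)+\mathbb R^V_{\ge0}.$$

By Lemma 1, the extension complexity of this polyhedron is at most twice the number of gates plus $O(k^2)$. Apply Theorem 3. $\square$

## 5 Conclusion

For independent sets, the hyperarcs at join nodes do not increase the order of the formulation's size. For maximal independent sets and dominating sets they raise the base from 3 to 4, and no other choice of variables or inequalities avoids this. On the graphs $G_3(k)$ with $p=1$, the independent set polytope has a formulation of size $O(2^kk^2)$ by [3], while the convex hull of its maximal vertices needs size $4^{k-o(k)}$.

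Large weights do not explain the gap between formulations and algorithms. The algorithms of [22] count solutions by size, and indexing their tables by total weight handles the weights of Theorem 3 with polynomial overhead.

Three questions remain. Can the loss of $2^{o(k)}$ in Theorem 3 be reduced to a polynomial factor? What is the optimal treewidth base for planar graphs? Finally, the slacks $\langle t,z\rangle^2$ have small semidefinite factorizations, so our argument says nothing about semidefinite programs. Does the dominating set polytope have semidefinite extended formulations of size $(4-\epsilon)^{\mathbf{tw}}\mathrm{poly}(n)$ for some $\epsilon>0$?
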